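# CLUSTERING DISJOINT SUBSPACES VIA WELL-CONDITIONED REPRESENTATION: AN EXACT THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how large the angles between $n\ge3$ disjoint subspaces must be for worst-case data in general position to be clustered in polynomial time. Suppose that the data in each subspace contain a basis of condition number at most $\kappa$, and that all principal angles are at least $\theta$. We show that a semidefinite program recovers the exact segmentation whenever
$$\cos^2\theta<\frac{1}{1+(n-2)\kappa^2}.$$
Unlike the angle conditions for $\ell_1$ minimization, this bound does not involve the dimensions of the subspaces. We then prove that it is exact, constant included, for every $n\ge3$ and $1<\kappa\le\sqrt n$. If it is relaxed by any amount, no polynomial-time algorithm labels even 80% of the points correctly on every data set, unless NP = RP. For $\kappa\ge\sqrt n$ the exact threshold is $\cos\theta=1/(n-1)$, below which the subspaces are independent.

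***Index Terms***— Subspace clustering, disjoint subspaces, subspace angles, semidefinite programming, computational threshold.

## 1. INTRODUCTION

In subspace clustering, one observes unlabeled points in a union of linear subspaces and must group them by subspace. When the subspaces are independent, the Sparse Subspace Clustering (SSC) algorithm [1] uses $\ell_1$ minimization to write each point in terms of points from its own subspace. However, independence fails in applications such as motion segmentation [2].

Elhamifar and Vidal [3] therefore considered *disjoint* subspaces. For unit-norm data, they proved that $\ell_1$ minimization succeeds on a $d$-dimensional subspace if
$$\cos\theta<\sigma/\sqrt d, \tag{1}$$
where $\theta$ is the smallest angle to another subspace and $\sigma$ is the smallest singular value of the best basis among the data. Later work refined this analysis and replaced $\sigma/\sqrt d$ by the inradius of the data [4, 5, 6, 7]. Since $N$ unit vectors have inradius $O(\sqrt{\log(2N)/d})$, these angle conditions still force high-dimensional subspaces to be nearly orthogonal. Better guarantees exist for random data, *e.g.*, [5, 8, 9], and algebraic methods need no angle condition once there are enough points to fit polynomials of degree $n$ [10].

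On the negative side, hardness is known for finding one subspace among outliers [11] and for sparse approximation in coherent dictionaries [12]. These results leave open whether the factor $\sqrt d$ in (1) is needed by every efficient algorithm, and whether a fixed number of well-separated disjoint subspaces can be hard to cluster at all.

In this paper, we answer both questions. Instead of a representation with small $\ell_1$ norm, we look for one whose terms are *well conditioned*. This leads to a semidefinite program. For data containing orthonormal bases, it replaces $\sqrt d$ in (1) by $\sqrt{n-1}$. In general, we prove that the boundary of polynomial-time clustering lies at
$$\cos\theta=\mu^*(n,\kappa)\triangleq\frac{1}{\sqrt{1+(n-2)\min\{\kappa^2,n\}}}. \tag{2}$$
For three subspaces, the case simulated in [3], the critical angle rises from $45^\circ$ to $60^\circ$ as $\kappa$ goes from $1$ to $\sqrt3$. To our knowledge, both the algorithmic guarantee and the hardness result are new.

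Several ingredients come from earlier work. The matrix $X\,\mathrm{Diag}(c)$ underlying our program is the one penalized by the trace Lasso [13]. Expressing optimal diagonal scaling by matrix inequalities is classical [14]. Turning a uniqueness proof into a convex relaxation follows the sum-of-squares approach, *e.g.*, [15], and passing from representations to clusters through spans follows [16]. Our reduction uses a known encoding of Subset Sum by Vandermonde-type determinants [17, 18].

## 2. PROBLEM STATEMENT

Let $S_1,\dots,S_n$ be subspaces of $\mathbb R^D$ of dimensions $d_1,\dots,d_n$, with $n\ge3$. We write $p=n-1$ throughout. The subspaces are *disjoint* if $S_i\cap S_j=\{0\}$ for $i\neq j$, and *independent* if their sum is direct. The columns of $Y_i$ are $N_i$ nonzero points of $S_i$, and all $N=\sum_iN_i$ points are given without labels. In statements about running time, the data are rational and time is measured in bit operations.

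**Definition 1** *The* smallest principal angle $\theta_{ij}$ *is given by $\cos\theta_{ij}=\max\langle u,u'\rangle$, over unit vectors $u\in S_i$ and $u'\in S_j$.*

**Definition 2** *The* condition number $\kappa_i$ *of $Y_i$ is the least ratio of largest to smallest singular value of a basis of $S_i$ formed by rescaled columns of $Y_i$.*

Notice that $\kappa_i$ depends only on the best $d_i$ points. The remaining points may be distributed arbitrarily.

**Definition 3** *The data are in* general position *if, for every $i$, we have $N_i>d_i$, and whenever a point of $Y_i$ is a linear combination of at most $d_i$ other data points, those points form a basis of $S_i$.*

This holds almost surely when $N_i>d_i$ points are drawn independently from densities on disjoint subspaces. In general position, the sparsest representation of each point spans its subspace. The segmentation is then identifiable, and the only issue is computational.

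**Definition 4** *The class $\mathcal D(n,\kappa,\mu)$, where $\mu<1$, consists of the data sets in general position on $n$ subspaces, of any dimensions, with $\kappa_i\le\kappa$ for all $i$ and $\cos\theta_{ij}\le\mu$ for all $i\ne j$.*

Let $X$ be a matrix of data points and let $G=X^\top X$. A representation $y=Xc$ of $y\in S_i$ is *subspace-sparse* if it uses only points of $S_i$. Its terms are the columns of $X\,\mathrm{Diag}(c)$, and their Gram matrix is the entrywise product $G\circ cc^\top$. Replacing $cc^\top$ by a positive semidefinite matrix, we seek a matrix $C$ and a *diagonal* matrix $\Delta$ such that
$$C\succeq0,\qquad \Delta\preceq G\circ C\preceq\kappa^2\Delta, \tag{3}$$
$$XCX^\top=yy^\top. \tag{4}$$

This program is feasible for every $y\in S_i$ if $X$ contains a basis $B$ of $S_i$ that can be rescaled to have condition number at most $\kappa$. Indeed, in that case $\Omega\preceq B^\top B\preceq\kappa^2\Omega$ for a diagonal matrix $\Omega$. If $y=Bc$, we can take $C=cc^\top$ and $\Delta=\mathrm{Diag}(c)\,\Omega\,\mathrm{Diag}(c)$, padded with zeros. The algorithm below does not need to find $B$. Its tolerances $\delta$ and $\eta$ are fixed in Section 3.4.

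---
**Algorithm 1: Clustering via well-conditioned representation**

**Input:** The data points and a bound $\kappa$.

1. For each data point $y$, let $X$ contain all the other points, and minimize $\|XCX^\top-yy^\top\|_F$ subject to (3).
2. If the value found is at most $\delta$, record the span of $J=\{x:\|x\|_2^2\,C_{xx}>\eta\}$.
3. Assign each point to the recorded subspace that contains it.

**Output:** The subspaces and the segmentation.

---

## 3. CLUSTERING VIA WELL-CONDITIONED REPRESENTATION

In this section, we show that every solution of (3) and (4) is supported on the correct subspace. The argument compares two bounds. Good conditioning prevents the contributions of the wrong subspaces from cancelling one another too much. Large angles imply that, without such cancellation, their sum cannot lie in $S_i$.

Fix $i$ and a pair $(C,\Delta)$ satisfying (3), and factor $C=ZZ^\top$. For every vector $\chi$,
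$$\chi^\top(G\circ C)\chi=\|X\,\mathrm{Diag}(\chi)Z\|_F^2. \tag{5}$$
Let $\chi_j$ be the indicator vector of the columns of $X$ that come from $Y_j$. Define
$$U_j=X\,\mathrm{Diag}(\chi_j)Z,\qquad \tau_j=\chi_j^\top\Delta\chi_j,\qquad U=\sum_{j\ne i}U_j,\qquad \tau=\sum_{j\ne i}\tau_j.$$
In the next two subsections, $j$ and $l$ range over the $p$ indices other than $i$.

### 3.1. Upper bound on the contributions of the other subspaces

Apply the lower bound in (3) to $\sum_j\chi_j$ and the upper bound to $\chi_j-\chi_l$. Since $\Delta$ is diagonal, (5) gives
$$\tau\le\|U\|_F^2,\qquad \|U_j-U_l\|_F^2\le\kappa^2(\tau_j+\tau_l). \tag{6}$$
Each index occurs in $n-2$ pairs. Therefore
$$p\sum_j\|U_j\|_F^2=\|U\|_F^2+\sum_{j<l}\|U_j-U_l\|_F^2\le\big(1+(n-2)\kappa^2\big)\|U\|_F^2. \tag{7}$$

### 3.2. Lower bound on the distance to the subspace

Let $P_i$ be the orthogonal projector onto $S_i$, and define
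$$\mu_i^2\triangleq\frac1p\sum_j\cos^2\theta_{ij},\qquad \rho_i\triangleq\mu_i^2\big(1+(n-2)\kappa^2\big).$$
The columns of $U_j$ lie in $S_j$, so $\|P_iU_j\|_F\le\cos\theta_{ij}\|U_j\|_F$. By the Cauchy–Schwarz inequality and (7),
$$\|P_iU\|_F^2\le\mu_i^2\,p\sum_j\|U_j\|_F^2\le\rho_i\|U\|_F^2.$$
Since $(I-P_i)XZ=(I-P_i)U$, we obtain
$$\mathrm{tr}\big((I-P_i)XCX^\top\big)=\|U\|_F^2-\|P_iU\|_F^2\ge(1-\rho_i)\|U\|_F^2. \tag{8}$$

### 3.3. Sufficient condition for subspace-sparse recovery

Together, (6) and (8) give our first result. It makes no general position assumption.

**Theorem 1** *Suppose that*
$$\frac{1}{n-1}\sum_{j\ne i}\cos^2\theta_{ij}<\frac1{1+(n-2)\kappa^2}. \tag{9}$$
*Then every pair $(C,\Delta)$ satisfying (3) obeys*
$$\sum_{x\notin Y_i}\|x\|_2^2\,C_{xx}\le\frac{\kappa^2}{1-\rho_i}\,\mathrm{tr}\big((I-P_i)XCX^\top\big). \tag{10}$$
*In particular, if (4) holds for a nonzero $y\in S_i$, then $c=CX^\top y/\|y\|_2^2$ is a subspace-sparse representation of $y$.*

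*Proof.* Condition (9) says that $\rho_i<1$. The diagonal entries of (3) give $\|x\|_2^2C_{xx}\le\kappa^2\Delta_{xx}$. Hence the left side of (10) is at most $\kappa^2\tau$, and (10) follows from (6) and (8).

If (4) holds, the right side of (10) vanishes. As $C\succeq0$, all rows of $C$ indexed outside $Y_i$ are zero. Thus $c$ is supported on $Y_i$, and $Xc=y$ by (4). ∎

No analysis of $\ell_1$ minimization can give such a result. To see this, take unit vectors $v_1,\dots,v_n$ with pairwise inner products $-1/p$, so that $\sum_jv_j=0$. Obtain $S_j$ by adding to $v_j$ its own $d-1$ new orthogonal directions. Then $\cos\theta_{ij}=1/p$. Give $S_1$ an orthonormal basis in which all coordinates of $v_1$ equal $1/\sqrt d$, and give each other $S_j$ an orthonormal basis containing $v_j$.

The correct representation of $v_1$ has $\ell_1$ norm $\sqrt d$, whereas $v_1=-\sum_{j>1}v_j$ has $\ell_1$ norm $p$. So for $d>p^2$, $\ell_1$ minimization fails already at $\cos\theta=1/p$. With orthonormal bases, Theorem 1 applies whenever $\cos\theta<1/\sqrt p$.

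### 3.4. Exact clustering in polynomial time

**Theorem 2** *Let $\kappa>1$ and $\mu<\mu^*(n,\kappa)$ be rational. Given $n,\kappa,\mu$ and a data set in $\mathcal D(n,\kappa,\mu)$, the subspaces and the segmentation can be computed exactly in deterministic polynomial time. The exponent does not depend on $n$, $\kappa$ or $\mu$.*

*Proof.* By general position, if $y\in Y_i$ lies in the span of a set $J$ of other points of $Y_i$, then $J$ spans $S_i$. It suffices to produce only sets of this kind, and at least one for each $i$.

Suppose first that $\kappa^2>n$, so that $\mu<1/p$. If $\sum_ju_j=0$ with $u_j\in S_j$, and $u_i$ has the largest norm, then $\|u_i\|_2^2\le p\mu\|u_i\|_2^2$. Hence all $u_j$ vanish, and the subspaces are independent. By Gaussian elimination, write each point as a combination of linearly independent other points. Independence of the subspaces forces the support of this representation into the correct subspace.

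Now let $\kappa^2\le n$, so that $\rho=\mu^2(1+(n-2)\kappa^2)<1$. We run Algorithm 1 with $\eta=\kappa^2D\delta/(1-\rho)$. Below, "poly" denotes a fixed polynomial in the input length.

*Every recorded subspace is correct.* Suppose that $y\in Y_i$ passes the test in Step 2. For every orthogonal projector $Q$ we then have
$$\big|\mathrm{tr}(QXCX^\top)-\|Qy\|_2^2\big|\le D\delta.$$
Taking $Q=I-P_i$ and using (10) shows that $J\subseteq Y_i$. Next let $Q$ project onto the orthogonal complement of the span of $J$. Then
$$\|Qy\|_2^2\le\Big(\sum_{x\notin J}\|x\|_2\sqrt{C_{xx}}\Big)^2+D\delta\le N^2\eta+D\delta.$$
The left side is a ratio of Gram determinants of data points, so it is either zero or at least $2^{-\mathrm{poly}}$. A suitable $\delta=2^{-\mathrm{poly}}$ therefore forces $Qy=0$, and $J$ spans $S_i$.

*Every subspace is recorded.* Since $N_i>d_i$, some $y\in Y_i$ is not a member of the best basis of $S_i$. For this $y$, Section 2 gives a solution of (3) and (4). Its entries are at most $2^{\mathrm{poly}}$, by Cramer's rule and $0\le\Delta_{xx}\le G_{xx}C_{xx}$.

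The convex set (3) contains a ball of radius $2^{-\mathrm{poly}}$ around $(I,(G\circ I)/\kappa)$, and membership in it can be tested exactly in polynomial time. Intersect it with a concentric ball of radius $2^{\mathrm{poly}}$ that contains the solution above. The ellipsoid method [19] then solves Step 1 to accuracy $\delta$ in polynomial time; a nearly feasible output is made feasible by a small shift toward the center. Thus $y$ passes the test. ∎

### 3.5. Data without a well-conditioned basis

Solutions of higher rank allow the program to use many points at once. As a result, Theorem 1 also applies to random samples of nearly linear size, without requiring a well-conditioned basis.

**Proposition 1** *Let $d_i=d\ge64$, and let $Y_i$ consist of $r\ge256d$ independent uniform unit vectors of $S_i$. With probability at least $1-4d^2e^{-c_0r/d}$, where $c_0>0$ is an absolute constant, (3) and (4) are feasible with $\kappa=25$ for every $y\in S_i$ and every $X$ containing $Y_i$.*

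*Proof.* Identify $S_i$ with $\mathbb R^d$, and take $X=Y_i=[x_1,\dots,x_r]$ and $\|y\|_2=1$. We claim that with the stated probability,

(a) $\frac{r}{2d}I\preceq XX^\top\preceq\frac{2r}{d}I$;

(b) $\|X\,\mathrm{Diag}(\chi)X^\top\|_F^2\le\frac{r}{16d}\|\chi\|_2^2$ for all $\chi\perp\mathbf 1$;

(c) $\sum_j|\langle u,x_j\rangle|\ge r/(4\sqrt d)$ for all unit vectors $u$.

We use the matrix Chernoff bound [20]. Let $H$ be a sum of independent positive semidefinite $R\times R$ matrices of norm at most one. If $\mathbb EH\preceq\lambda I$, then $\Pr[\lambda_{\max}(H)\ge2\lambda]\le R(e/4)^\lambda$. If $\mathbb EH\succeq\lambda I$, then $\Pr[\lambda_{\min}(H)\le\lambda/2]\le Re^{-\lambda/8}$. This gives (a) directly.

For (b), the vectors $z_j=\mathrm{vec}(x_jx_j^\top-I/d)$ have norm at most one and satisfy $\mathbb Ez_jz_j^\top\preceq2I/d^2$. Apply the bound to $\sum_jz_jz_j^\top$ with $\lambda=r/(32d)$, and note that the left side of (b) equals $\|\sum_j\chi_jz_j\|_2^2$.

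The sum in (c) has mean at least $r\sqrt{2/(\pi d)}$. By symmetrization and contraction [21], its largest deviation over $u$ has expectation at most $4\sqrt r\le r/(4\sqrt d)$. By bounded differences, this deviation exceeds $r/(2\sqrt d)$ with probability at most $e^{-r/(8d)}$. This proves the claim.

Let $P$ project onto the row space of $X$, and set $L=G\circ(I-P)$. By (5), $0\preceq L\preceq I$ and $L\mathbf 1=0$. For $\chi\perp\mathbf 1$, (a) and (b) give
$$\chi^\top L\chi\ge\frac r{2d}\Big(\sum_j\chi_j^2P_{jj}-\|P\,\mathrm{Diag}(\chi)P\|_F^2\Big)\ge\frac r{2d}\Big(\frac d{2r}-\frac d{4r}\Big)\|\chi\|_2^2=\frac{\|\chi\|_2^2}8.$$
By (c) and duality, $y=Xc$ for some $c$ with $\|c\|_\infty\le4\sqrt d/r$. The matrix $C=cc^\top+\frac{32}r(I-P)$ satisfies (4). For any $\chi$, we have $r\,\chi^\top(G\circ C)\chi=a^2+b^2$, where
$$a=\sqrt r\,\|X(\chi\circ c)\|_2\le\sqrt{32}\,\|\chi\|_2,\qquad b=\sqrt{32\,\chi^\top L\chi}\le\sqrt{32}\,\|\chi\|_2.$$
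Write $\chi=t\mathbf 1/\sqrt r+\chi'$ with $\chi'\perp\mathbf 1$. Then $\|\chi'\|_2\le b/2$ and $|t|\le a+\sqrt{32}\|\chi'\|_2\le a+\sqrt8\,b$. Hence $\|\chi\|_2^2\le9.25\,(a^2+b^2)$. Since $64\cdot9.25<25^2$, (3) holds with $\Delta=I/(9.25\,r)$. ∎

Thus $\cos\theta\le1/(25\sqrt n)$ suffices for all $y\in S_i$ at once, even when the points in the other subspaces are chosen adversarially.

## 4. HARDNESS BEYOND THE THRESHOLD

In this section, we show that Theorem 2 cannot be improved. We build points with exponentially many approximate segmentations, all at the critical angle. A small perturbation leaves only one of them exact, and this one encodes the solution of a Subset Sum instance.

Fix $n\ge3$, $\kappa>1$ and $\mu\in(\mu^*(n,\kappa),1)$. Choose a rational $\sigma$ with $\max\{1/\kappa,1/\sqrt n\}<\sigma<1$, so close to the left endpoint that
$$\mu_0\triangleq\sigma/\nu<\mu,\qquad\text{where }\nu\triangleq\sqrt{n-2+\sigma^2}. \tag{11}$$

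### 4.1. Construction of the data

Let $w_1,\dots,w_m,b$ be integers such that $\sum_vs_vw_v=b$ has exactly one solution $s\in\{0,1\}^m$. In particular, all $w_v$ are nonzero. We construct the points without knowing $s$. Only their true labels depend on it.

*Encoding the solution.* Let $\gamma>0$ be a small rational number with $\gamma(|b|+\sum_v|w_v|)<1$. Define the $2m+1$ distinct numbers
$$z_{v,e}=3^v+\gamma ew_v\quad(1\le v\le m,\ e\in\{0,1\}),\qquad z_*=-\sum_v3^v-\gamma b.$$
If a nonempty subset of them sums to zero, then the terms without $\gamma$ and the terms with $\gamma$ cancel separately. By uniqueness of base-3 expansions, the subset consists of $z_*$ and one $z_{v,e}$ for each $v$. The terms with $\gamma$ then force $e=s_v$.

Let $g(z)=(1,z,\dots,z^{m-1},z^{m+1})^\top$. At distinct arguments, any $m$ such vectors are independent. The determinant of $m+1$ of them is the Vandermonde determinant times the sum of the arguments [17, 18].

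Let $R$ be the inverse of $[g(3),\dots,g(3^m),\mathbf e_{m+1}]$, where $\mathbf e_j$ denotes a standard basis vector. Put $h_{v,e}=Rg(z_{v,e})$ and $h_*=Rg(z_*)$. Up to scale, the only linear relation among at most $m+1$ of these vectors is
$$h_*=\sum_v\lambda_vh_{v,s_v},\qquad\text{with all }\lambda_v\ne0. \tag{12}$$
Moreover, $h_{v,e}\to\mathbf e_v$ as $\gamma\to0$.

*Blocks of points.* Let $k\ge1$ and $q=p(m+1)^2$. For each $v$ and each ordered pair of distinct labels $a_0,a_1\in\{1,\dots,n\}$, create a block $(v,a_0,a_1)$ of $2kq$ indices. The true label of this block is $a_{s_v}$. Each label thus receives $mp$ blocks, containing $d\triangleq2kqmp$ indices in all.

Give each index $x$ a vector $f_x=(f_x^0,f_x^1)\in\mathbb Q^k\times\mathbb Q^k$ as follows. Start with $(pq)^{-1/2}$ times a standard basis vector of $\mathbb R^{2k}$, using each basis vector $q$ times in every block. Then add to each entry an independent uniform element of $\{\gamma j2^{-4N}:1\le j\le2^{4N}\}$, where $N=n(d+k)$. With probability at least $0.99$:

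- **(F1)** Any $2k$ of the vectors $f_x$ are independent.
- **(F2)** For each label $a$, consider the $d$ vectors $f_x^{s_v}$, where $x$ ranges over the blocks $(v,a_0,a_1)$ with true label $a$. Among these and $\mathbf e_1,\dots,\mathbf e_k$, any $k$ vectors are independent.

Indeed, these conditions ask that at most $(n+1)2^N$ nonzero polynomials of degree at most $N$ do not vanish. By the Schwartz–Zippel lemma, each vanishes with probability at most $N2^{-4N}$.

*The points.* For a family $\xi=(\xi_{a,v,e})$ of vectors in $\mathbb R^k$, define linear maps $A$ and $M$ by
$$(A\xi)_x=\langle f_x^0,\xi_{a_0,v,0}\rangle+\langle f_x^1,\xi_{a_1,v,1}\rangle\quad\text{for }x\text{ in block }(v,a_0,a_1), \tag{13}$$
$$(M\xi)_a=\sigma\sum_{v,e}h_{v,e}\otimes\xi_{a,v,e}\quad\text{for }a=1,\dots,n. \tag{14}$$
By (F1), $A$ is injective. Let $A^+=(A^\top A)^{-1}A^\top$ and
$$T=\begin{bmatrix}I-AA^+\\ MA^+\end{bmatrix}.$$
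The data consist of the columns of $T$ and of $k$ extra points $y_{a,1},\dots,y_{a,k}$ with each label $a$. The point $y_{a,j}$ equals $h_*\otimes\mathbf e_j$ in component $a$ of the lower part and is zero elsewhere.

Let $S_a$ be the span of the $d$ columns of $T$ with label $a$. To see that $y_{a,j}\in S_a$, set $\xi_{a,v,s_v}=\lambda_v\mathbf e_j/\sigma$ and set all other members of $\xi$ to zero. Then $A\xi$ is supported on label $a$, and $TA\xi=y_{a,j}$ by (12).

### 4.2. Bounds on the condition numbers and the angles

Let $A_0,M_0,T_0$ be the matrices at $\gamma=0$. The columns of $A_0$ are unit vectors with disjoint supports. Those belonging to $\xi_{c,v,s_v}$ are supported on label $c$. Those belonging to $\xi_{c,v,1-s_v}$ vanish on label $c$ and have squared norm $1/p$ on each other label.

For a coefficient vector $u$, let $\xi=A_0^\top u$, and put
$$\alpha_c=(\xi_{c,v,s_v})_v,\qquad\beta_c=(\xi_{c,v,1-s_v})_v.$$
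Define $\alpha'_c,\beta'_c$ from $u'$ in the same way. Since $h_{v,0}=h_{v,1}=\mathbf e_v$ at $\gamma=0$,
$$\langle T_0u,T_0u'\rangle=\langle u,u'\rangle+\sum_c\Big(\sigma^2\langle\alpha_c+\beta_c,\alpha'_c+\beta'_c\rangle-\langle\alpha_c,\alpha'_c\rangle-\langle\beta_c,\beta'_c\rangle\Big). \tag{15}$$

Suppose that $u$ is supported on label $a$. Then $\beta_a=0$, and $\alpha_c=0$ for $c\ne a$. Bessel's inequality gives $\|\alpha_a\|^2+p\sum_c\|\beta_c\|^2\le\|u\|^2$. By (15),
$$\begin{aligned}\|T_0u\|^2&=\|u\|^2-(1-\sigma^2)\Big(\|\alpha_a\|^2+\sum_c\|\beta_c\|^2\Big)\\&\ge\sigma^2\|\alpha_a\|^2+\nu^2\sum_c\|\beta_c\|^2.\end{aligned} \tag{16}$$
The first line shows that the $d$ columns with label $a$ have all their singular values in $[\sigma,1]$.

Suppose also that $u'$ is supported on a label $a'\ne a$. Then (15) becomes
$$\langle T_0u,T_0u'\rangle=\sigma^2\langle\alpha_a,\beta'_a\rangle+\sigma^2\langle\beta_{a'},\alpha'_{a'}\rangle-(1-\sigma^2)\sum_{c\ne a,a'}\langle\beta_c,\beta'_c\rangle.$$
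We have $\sigma^2=\mu_0\sigma\nu$. We also have $1-\sigma^2\le\mu_0\nu^2$, since after squaring this is equivalent to $n\sigma^2\ge1$. The Cauchy–Schwarz inequality and (16) now give
$$|\langle T_0u,T_0u'\rangle|\le\mu_0\|T_0u\|\,\|T_0u'\|. \tag{17}$$

At $\gamma=0$, the condition numbers are therefore at most $1/\sigma<\kappa$, and the cosines are at most $\mu_0<\mu$. For any constant $\delta_0>0$, a value of $\gamma$ with polynomially many bits makes $\|A-A_0\|$ and $\|M-M_0\|$ at most $\delta_0$. Since $A_0^\top A_0=I$ and $\|M_0\|\le\sqrt2$, we get $\|T-T_0\|=O(\delta_0)$ for small $\delta_0$.

The singular values on each label are at least $\sigma$ at $\gamma=0$, so both strict inequalities persist for a small enough constant $\delta_0$. Hence $\dim S_a=d$, $\kappa_a\le\kappa$ and $\cos\theta_{aa'}\le\mu$.

### 4.3. General position of the data

Consider a nontrivial relation $Tu+\sum_{a,j}\omega_{a,j}y_{a,j}=0$ with at most $d+1$ nonzero coefficients. We show that it involves exactly $d+1$ points, all with the same label. This implies Definition 3.

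The upper part of the relation says that $u=A\xi$ for some $\xi$. With $\omega_a=(\omega_{a,j})_j$, the lower part says that
$$\sigma\sum_{v,e}h_{v,e}\otimes\xi_{a,v,e}+h_*\otimes\omega_a=0\quad\text{for each }a. \tag{18}$$
Call the block $(v,a_0,a_1)$ *active* if $(\xi_{a_0,v,0},\xi_{a_1,v,1})\ne0$. By (F1), $u$ has more than $2k(q-1)$ nonzero entries in each active block. Since $q\ge mp+2$, we have $(mp+1)\,2k(q-1)>d+1$. So at most $mp$ blocks are active.

By (18), $\xi\ne0$. Choose a label $a$ for which some $\xi_{a,v,e}$ is nonzero. Each such pair $(v,e)$ activates the $p$ blocks $(v,a_0,a_1)$ with $a_e=a$, and different pairs activate different blocks. There are therefore at most $m$ such pairs.

Each of the $k$ coordinates of (18) is then a relation among at most $m+1$ of the vectors $h$, and so is a multiple of (12). It follows that
$$\omega_a\neq0,\qquad\xi_{a,v,s_v}=-\lambda_v\omega_a/\sigma,\qquad\xi_{a,v,1-s_v}=0.$$
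Thus all $mp$ blocks with label $a$ are active. The same cannot hold for a second label, so $\xi$ and $\omega$ vanish for every other label.

The relation therefore involves only points with label $a$. Its $d+k$ coefficients are nonzero multiples of the inner products of $\omega_a$ with the vectors in (F2). At most $k-1$ of them vanish, so at least $d+1$ are nonzero, as required.

### 4.4. Necessary condition for efficient clustering

We measure the misclassification rate under the best matching of output labels to true labels.

**Theorem 3** *Fix $n\ge3$, $\kappa>1$, $\mu\in(\mu^*(n,\kappa),1)$ and $\varepsilon\in(0,1)$. Unless NP = RP, no randomized polynomial-time algorithm achieves misclassification rate at most $1/5$, with probability at least $2/3$, on every data set in $\mathcal D(n,\kappa,\mu)$. This remains true when all subspaces have the same dimension $d$ and each contains at least $d+d^{1-\varepsilon}$ points.*

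*Proof.* Valiant and Vazirani [22] showed that NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every Boolean formula that has exactly one. Take such a formula and write it with NAND gates.

Replace each gate, with inputs $x,x'$ and output $z$, by the equation $x+x'+2z-t=2$, where $t$ is a new 0/1 variable. This equation determines $z$ and $t$ from the inputs, and gives $z$ the correct value. Add an equation setting the final output to $1$. The resulting system has a unique 0/1 solution.

To find the value of a given variable, add copies of it, each tied to it by an equation, until the copies make up at least 95% of the variables. Multiply the $j$-th equation by $10^j$ and add all the equations. Each residual has absolute value at most $3$, so the solutions are unchanged. We obtain an instance $\sum_vs_vw_v=b$ with a unique solution.

Apply Section 4.1 with $k=\lceil(2qmp)^{1/\varepsilon}\rceil$, so that $k\ge d^{1-\varepsilon}$. The construction takes polynomial time. By Sections 4.2 and 4.3, the data belong to $\mathcal D(n,\kappa,\mu)$ with probability at least $0.99$.

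Let $Q$ be the set of points in the blocks of the copies. Then $|Q|\ge0.95\,nd>0.9N$. If the variable equals $0$, the points of $Q$ are labeled by $a_0$, and otherwise by $a_1$. Under any permutation of the labels, these two labelings agree on at most $n$ of the $n(n-1)$ pairs $(a_0,a_1)$. They therefore differ on at least half of $Q$.

An output with at most $N/5<|Q|/4$ errors is closer to the correct labeling, and so reveals the variable. This happens with probability at least $0.99\cdot\frac23>0.65$. Repeating and taking majorities recovers all the variables with high probability. Hence NP = RP. ∎

Theorems 2 and 3 settle the complexity of $\mathcal D(n,\kappa,\mu)$ for all $n\ge3$, $\kappa>1$ and $\mu\ne\mu^*(n,\kappa)$. For well-conditioned data, efficient clustering reaches from the independent range $\cos\theta<1/(n-1)$ up to about $1/\sqrt{n-1}$, in every dimension. The gain shrinks as the conditioning worsens and disappears exactly at $\kappa=\sqrt n$.

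This threshold concerns guarantees that depend only on $n$, $\kappa$ and $\theta$. Further assumptions can still help. Condition (1) can be weaker than (9) when $d$ is small compared with $n$, and our hard instances have fewer than $2d$ points in each subspace.
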